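# What the fractional Sobolev path loss measures: two-sided error analysis for fractional stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fractional stochastic differential equation can be fitted by minimising a fractional Sobolev distance between true and simulated trajectories. We determine which distance between the coefficients this loss measures. For a smooth elliptic equation with Hurst index $H>1/2$ and a random initial state, the root-mean-square loss is equivalent to an explicit Sobolev norm of negative order. The norm has three parts of different orders: a corrected drift error, the curl of the relative diffusion error, and the relative diffusion error itself. The constants are uniform over candidate models with bounded Lipschitz constants, such as neural networks of any width with bounded weights. As an application, we find the optimal Hölder exponents with which a small loss determines the drift and the diffusion.

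## 1. Introduction

Stochastic models are often calibrated by comparing trajectories, although the objects of interest are their coefficients. One then needs to know which coefficient errors are visible in the trajectories. For Brownian noise, the Itô isometry indicates that diffusion errors are seen in an $L^2$ norm. For noise with memory the answer is less clear.

Let $B$ be a $d$-dimensional fractional Brownian motion (fBm) with Hurst index $H\in(\frac12,1)$, and consider the Young equation
$$X^x_t=x+\int_0^t b(X^x_s)\,ds+\int_0^t\sigma(X^x_s)\,dB_s,\qquad t\in[0,1].\tag{1.1}$$
Let $\hat X^x$ solve the equation with candidate coefficients $\hat b,\hat\sigma$ and the same noise. Dehshiri, Martinez and Viitasaari [7] measure $X-\hat X$ in the norm
$$\|f\|_{\alpha,\infty}=\sup_{t}\Big(|f_t|+\int_0^t\frac{|f_t-f_s|}{(t-s)^{1+\alpha}}\,ds\Big),\qquad 1-H<\alpha<\tfrac12 .$$
For autonomous coefficients, their main theorem bounds this error by $W^{1,p}$ norms of $b-\hat b$ and $\sigma-\hat\sigma$. They then train neural networks on the path error, averaged over the noise and the initial state, and report how well the coefficients are recovered. That procedure relies on an inequality in the opposite direction. We therefore ask: *is the loss equivalent to a norm of the coefficient errors, and if so, to which one?*

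**Contributions and related works.** Put $A=(\sigma-\hat\sigma)\sigma^{-1}$ and $g=b-\hat b-Ab$. For the quadratic version of the loss, Theorem 2.1 gives
$$\text{loss}\ \asymp\ \|g\|_{W^{-\frac1{2H},2}}+\|\operatorname{curl}A\|_{W^{\frac1{2H}-2,2}}+\|A\|_{W^{\frac\alpha H-1,2}} .$$
Thus drift and diffusion errors can cancel, and gradient errors in the diffusion are harder to see than rotational ones. Both effects disappear for $\alpha>\frac12$, where we also identify the loss. Corollary 2.2 gives corresponding bounds for $\|\cdot\|_{\alpha,\infty}$.

Upper bounds in negative norms are familiar from regularisation by noise [4]. For additive fBm, Galeati and Gerencsér [12, Theorem 1.4] prove stability in the drift in Hölder norms of order above $-\frac1{2H}$. See [3, 6] for recent developments and [5] for multiplicative noise. For the diffusion coefficient, the closest result is that of Matsuda and Mayorcas [14, Proposition 3.7], which builds on [15] and bounds $\int f(X)\,dB$ by Hölder norms of $f$ of order above $\frac1{2H}-1$. The Sobolev regularity of the current of fBm itself is studied in [10].

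The works on SDEs allow much rougher coefficients than we do, but their estimates are one-sided. Our contribution is the lower bound, together with an upper bound in exactly the same norm. This requires reaching the endpoint orders and identifying the cancellations. We know of no earlier equivalence of this kind for $H\ne\frac12$.

Several tools are borrowed. Removing the exact part of a one-form is classical for line integrals of diffusions [19]. The integration by parts is Bismut's [2]; see [1, 9] for fBm. The summation over time blocks is McLeish's mixingale argument [16], which is close to the shifted sewing lemma of [15]. The main new step is Lemma A.8, which recovers $\nabla g$ and $\operatorname{curl}A$ at all frequencies through perturbations of the noise that fix the endpoint of the trajectory.

Section 2 states the results, Section 3 applies them to neural networks, and Section 4 gives examples that prove optimality. The main proofs are in Appendix A.

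## 2. Main results

### 2.1. Notation and assumptions

Throughout, $\gamma=\frac1{2H}\in(\frac12,1)$ and
$$\tilde b=b-\hat b,\qquad\tilde\sigma=\sigma-\hat\sigma,\qquad A=\tilde\sigma\sigma^{-1},\qquad g=\tilde b-Ab .$$
The curl of a vector field $a$ is the matrix $(\operatorname{curl}a)_{il}=\partial_ia_l-\partial_la_i$, and $\operatorname{curl}A$ is taken row by row. It vanishes when $d=1$. For paths we use the quadratic counterpart of $\|\cdot\|_{\alpha,\infty}$,
$$\|f\|_{\alpha,2}^2=\int_0^1|f_t|^2dt+\int_0^1\!\!\int_0^t\frac{|f_t-f_s|^2}{(t-s)^{1+2\alpha}}\,ds\,dt .$$

A smooth weight $\varrho>0$ on $\mathbb R^d$ is *admissible* if $|\partial^\iota\varrho|\le C_\iota\varrho$ for all $\iota$ and $\varrho(x)\le C(1+|x-y|)^C\varrho(y)$. Constants and Student densities are examples. Spatial Sobolev norms are written
$$|f|_{s,p}=\|(1-\Delta)^{s/2}f\|_{L^p(\varrho\,dx)},\qquad |f|_s=|f|_{s,2}.$$

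**(H1)** The functions $b$, $\sigma$ and $\sigma^{-1}$ belong to $C_b^\infty(\mathbb R^d)$.

**(H2)** The candidates are deterministic. The functions $\hat b$, $\hat\sigma$ and $\nabla\hat\sigma$ are bounded by $L$ and are $L$-Lipschitz.

**(H3)** The measure $\mu$ of initial states satisfies one of the following.

- **(H3.a)** $\mu=\varrho\,dx$ with $\varrho$ admissible, and $\tilde b,\tilde\sigma\in L^2(\mu)$.
- **(H3.b)** $\tilde b$ and $\tilde\sigma$ vanish outside a fixed compact set $\mathcal K$. The measure $\mu$ is a probability with a bounded density that is bounded away from zero near $\mathcal K$. In this case we set $\varrho=1$.

Case (H3.b) includes Gaussian initial states. The candidate $\hat\sigma$ need not be elliptic or close to $\sigma$. For $0<q<\infty$ the loss is
$$\mathcal L_{\alpha,q}=\Big\|\Big(\int\|X^x-\hat X^x\|_{\alpha,2}^2\,\mu(dx)\Big)^{1/2}\Big\|_{L^q(\Omega)} .$$
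Constants in $\lesssim$ and $\asymp$ may depend on $d,H,b,\sigma,L,\mu,\mathcal K$ and the exponents, but not otherwise on the candidate.

### 2.2. Formulation of the main results

**Theorem 2.1.** *Assume (H1)–(H3), and define*
$$\mathcal N_\alpha=\begin{cases}|g|_{-\gamma}+|\operatorname{curl}A|_{\gamma-2}+|A|_{\alpha/H-1},&1-H<\alpha<\frac12,\\[2pt] |\tilde b|_{(\alpha-1)/H}+|\tilde\sigma|_{\alpha/H-1},&\frac12<\alpha<H.\end{cases}$$
*Then $\mathcal L_{\alpha,q}\asymp\mathcal N_\alpha$ for every $q\in(0,\infty)$.*

The orders for $\alpha<\frac12$ have a heuristic explanation. An error of frequency $\lambda$ decorrelates along the trajectory in time $\lambda^{-1/H}$. Each of the $\lambda^{1/H}$ time blocks contributes $\lambda^{-1/H}$ to a drift integral and $\lambda^{-1}$ to a noise integral. Square-root cancellation gives $\lambda^{-\gamma}$ and $\lambda^{\gamma-1}$. If $A=\nabla F$ and $g=0$, the blocks instead telescope to $F(X_t)-F(X_0)$, whose path norm is of order $\lambda^{\alpha/H-1}$.

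For the supremum-type norm of [7], put
$$\mathcal N_\alpha^{\theta,p}=|g|_{\theta-\gamma,p}+|\operatorname{curl}A|_{\theta+\gamma-2,p}+|A|_{\theta+\alpha/H-1,p}.$$

**Corollary 2.2.** *Assume (H1), (H2) and (H3.b). Let $1-H<\alpha<\frac12$ and $0<d/p<\theta\le1-\gamma$. Then, for every $q\in(0,\infty)$,*
$$\mathcal N_\alpha\lesssim\Big\|\sup_x\|X^x-\hat X^x\|_{\alpha,\infty}\Big\|_{L^q(\Omega)}\lesssim\mathcal N_\alpha^{\theta,p}.$$
*If the errors are not identically zero, then also*
$$\frac{\mathcal N_\alpha^2}{\mathcal N_\alpha^{\theta,p}}\lesssim\mathbb E\int\|X^x-\hat X^x\|_{\alpha,\infty}\,\mu(dx)\lesssim\mathcal N_\alpha^{\theta,p}.$$

Here $\theta$ can be made arbitrarily small by taking $p$ large.

**Remark 2.3.** Some nondegeneracy is necessary. If $b=\sigma=\hat\sigma=0$, the loss is comparable to $|\tilde b|_0$, by the proof of Proposition A.3.

**Remark 2.4.** The results concern the population loss in continuous time, with $H$ known. Unlike the upper bound of [7], they do not cover time-dependent or unbounded coefficients. We also leave out the value $\alpha=\frac12$.

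## 3. Application to coefficient recovery by neural networks

Assume (H1) and (H3.a), with $\mu$ a probability. Consider shallow $\tanh$ networks whose input weights are bounded and whose output weights are bounded in $\ell^1$. They satisfy (H2) uniformly in the width. By Theorem 2.1, a network that minimises the loss within a constant factor also minimises $\mathcal N_\alpha$ within a constant factor independent of the width. Minimising the loss therefore amounts to best approximation in a Hilbert norm of negative order. For the $L^2$ errors this has the following consequence.

**Corollary 3.1.** *Assume (H1)–(H3), and let $1-H<\alpha<\frac12$ and $r>0$. Put $\delta=\max\{\gamma,1-\alpha/H\}$ if $b\not\equiv0$, and $\delta=\gamma$ if $b\equiv0$. If $|\tilde b|_r+|\tilde\sigma|_r\le K$, then*
$$|\tilde\sigma|_0\le C_K\,\mathcal L_{\alpha,q}^{\,r/(r+1-\alpha/H)},\qquad|\tilde b|_0\le C_K\,\mathcal L_{\alpha,q}^{\,r/(r+\delta)} .$$

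*Proof.* Since $\tilde\sigma=A\sigma$ and $\tilde b=g+Ab$, Theorem 2.1 gives $|\tilde\sigma|_{\alpha/H-1}+|\tilde b|_{-\delta}\lesssim\mathcal L_{\alpha,q}$. Now use $|f|_0\lesssim|f|_{-s}^{r/(r+s)}|f|_r^{s/(r+s)}$ for $s>0$. ∎

**Remark 3.2.** For fixed $\alpha$, the number $1-\alpha/H$ of derivatives lost on the diffusion increases with $H$. This agrees with the poorer diffusion estimates for larger $H$ reported in [7], although those experiments lie outside our assumptions. The second case of Theorem 2.1 shows that taking $\alpha\in(\frac12,H)$ loses fewer derivatives on both coefficients.

## 4. Oscillating examples

Assume (H3.a), let $1-H<\alpha<\frac12$, and let $L$ exceed the corresponding constant for $(b,\sigma)$. Fix $0\ne\zeta\in C_c^\infty$, unit vectors $v,e$, and, if $d\ge2$, a unit vector $e'\perp e$. Put $f_\lambda(x)=\zeta(x)\cos(\lambda e\cdot x)$, so that $|f_\lambda|_s\asymp\lambda^s$ for every real $s$ as $\lambda\to\infty$.

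Let $\varepsilon=c\lambda^{-r}$ with $r\ge2$. For small $c$, the errors $\tilde\sigma=A\sigma$ and $\tilde b=g+Ab$ below give candidates satisfying (H2). Theorem 2.1 gives the last column.

| Error | $g$ | $A$ | Order of $\mathcal L_{\alpha,q}$ |
|---|---|---|---|
| drift | $\varepsilon f_\lambda v$ | $0$ | $\varepsilon\lambda^{-\gamma}$ |
| gradient | $0$ | $\varepsilon\lambda^{-1}v\otimes\nabla f_\lambda$ | $\varepsilon\lambda^{\alpha/H-1}$ |
| rotational | $0$ | $\varepsilon f_\lambda\,v\otimes e'$ | $\varepsilon\lambda^{\gamma-1}$ |

In every row $|\tilde b|_r+|\tilde\sigma|_r\lesssim c$. In the first, $|\tilde b|_0\asymp\varepsilon$. In the second, $|\tilde\sigma|_0\asymp\varepsilon$, and also $|\tilde b|_0\asymp\varepsilon$ if $\zeta\,e\cdot b\not\equiv0$. Hence **for $r\ge2$ neither exponent in Corollary 3.1 can be increased.**

Note that $1-\alpha/H>\gamma$ exactly when $\alpha<H-\frac12$, which is possible only for $H>\frac34$. In that range, if $b\not\equiv0$, the drift errors that are hardest to detect are those masked by a diffusion error.

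## Appendix A. Proofs of Theorem 2.1 and Corollary 2.2

After some preliminaries, we reduce the loss to a linear functional of the errors (Section A.2). We bound this functional from above (Section A.3) and from below (Section A.4), and conclude in Section A.5.

### A.1. Preliminaries

Fix $\beta$ with $\max\{\alpha,1-\alpha\}<\beta<H$. Put $Y^0_t=t$, $\kappa_0=1$ and $u^0=\tilde b$. For $1\le m\le d$, put $Y^m=B^m$ and $\kappa_m=H$, and let $\sigma^m$ and $u^m$ be the $m$th columns of $\sigma$ and $\tilde\sigma$. The *residual* is
$$R_t(x)=\sum_{m=0}^d\int_0^tu^m(X^x_s)\,dY^m_s=\int_0^tg(X^x_s)\,ds+\int_0^tA(X^x_s)\,dX^x_s .\tag{A.1}$$

**Weighted spaces.** Multiplication by $\varrho^{1/p}$ identifies our Sobolev spaces with the unweighted ones [8, Chapter 4]. The usual multiplier, interpolation and duality statements therefore hold. We write $|\cdot|_s^*$ for the norm with weight $1/\varrho$. It is dual to $|\cdot|_{-s}$ under the Lebesgue pairing $\langle\cdot,\cdot\rangle$. The Littlewood–Paley blocks $f_j=\Delta_jf$, $j\ge0$, satisfy
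$$|f_j|_{s,p}\asymp2^{js}|f_j|_{0,p}\lesssim|f|_{s,p},\qquad|f|_s^2\asymp\sum_j2^{2js}|f_j|_0^2 .$$

Suppose that functions $e_j$ satisfy $|e_j|_k\le2^{jk}c_j$ for $k\in\{k_1,k_2\}$. Then $|\Delta_le_j|_0\lesssim\min_k2^{(j-l)k}c_j$, and the convolution inequality for sequences gives
$$\Big|\sum_je_j\Big|_s^2\lesssim\sum_j2^{2js}c_j^2,\qquad k_1<s<k_2 .\tag{A.2}$$
By Minkowski's inequality, this remains true for random $e_j$ if all norms are also taken in $L^q(\Omega)$, $q\ge2$.

**The flow.** For an interval $I\subset[0,1]$ let $\Lambda_I=1+|I|^{\beta-H}[B]_{\beta,I}$, where $[\cdot]_{\beta,I}$ is the Hölder seminorm. The law of $\Lambda_I$ does not depend on $I$. The letter $\Gamma$ denotes a random variable
$$C\exp\big(C\Lambda_I^{1/\beta}+C\Lambda_{[0,1]}^{1/\beta}\big),$$
where $I$ is the interval under consideration and $C$ may change from line to line. It does not depend on $x$. Since $1/\beta<2$, Fernique's theorem bounds each moment of $\Gamma$ uniformly in $I$.

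For a path $z$ in a Banach space, put $[\![z]\!]_I=\sup_I\|z\|+|I|^\beta[z]_{\beta,I}$. Further subscripts indicate the spatial norm. Young's estimate reads
$$\Big\|\int_{I'}z\,dY^m\Big\|\le\Gamma|I|^{\kappa_m}[\![z]\!]_I,\qquad I'\subset I.\tag{A.3}$$
Equation (1.1) generates a flow of smooth diffeomorphisms $\phi_{s,t}$, with $\phi_{t,s}=\phi_{s,t}^{-1}$. For every $k$,
$$\|\phi_{s,t}-\mathrm{id}\|_{C_b^k}\le\Gamma|I|^{H-\beta}|t-s|^\beta,\qquad s,t\in I.\tag{A.4}$$
Indeed, the left side is $O((1+[B]_{\beta,I})|t-s|^\beta)$ when this quantity is small [11, Chapters 10–11]. The general case follows by composing $O(\Lambda_I^{1/\beta})$ such maps.

For functions $f$ and vector fields $\psi$, define
$$U_{s,t}f=f\circ\phi_{s,t},\qquad P_{s,t}\psi=\frac{D\phi_{s,t}\,\psi}{\det D\phi_{s,t}}\circ\phi_{t,s},\qquad S^m_{s,t}f=\int_s^tU_{s,r}f\,dY^m_r .$$
Then $U_{s,t}=U_{s,r}U_{r,t}$ and $P_{s,t}=P_{r,t}P_{s,r}$.

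**Lemma A.1.** *Let $Q\in\{U,P\}$, $k\in\mathbb Z$, $1<p<\infty$ and $s,t\in I$. For any admissible weight,*
$$|Q_{s,t}f|_{k,p}\le\Gamma|f|_{k,p},\qquad[\![(Q_{s,\cdot}-1)f]\!]_{I,k,p}+[\![(Q_{\cdot,s}-1)f]\!]_{I,k,p}\le\Gamma|I|^H|f|_{k+1,p}.$$
*Consequently, with $I=[s,t]$,*
$$|S^m_{s,t}f-(Y^m_t-Y^m_s)f|_{k,p}\le\Gamma(t-s)^{\kappa_m+H}|f|_{k+1,p}.\tag{A.5}$$

*Proof.* The operators and their adjoints have the form $f\mapsto N\,(f\circ\chi)$, where $N-1$, $\chi-\mathrm{id}$ and $\chi^{-1}-\mathrm{id}$ obey the bound (A.4). The first estimate follows for $k\ge0$ from the chain rule, a change of variables and admissibility. For $k<0$ it follows by duality.

If $\|D\chi-1\|_\infty\le\frac12$, the maps $\chi_v=\mathrm{id}+v(\chi-\mathrm{id})$ are diffeomorphisms of the same kind, and
$$f\circ\chi-f=\int_0^1(\chi-\mathrm{id})\cdot(\nabla f)\circ\chi_v\,dv .$$
Hence $|(Q_{s,t}-1)f|_{k,p}\le\Gamma|I|^{H-\beta}|t-s|^\beta|f|_{k+1,p}$. If $\|D\chi-1\|_\infty>\frac12$, the same bound follows from the first estimate and (A.4). The composition rules now give the second estimate, and (A.3) gives (A.5). ∎

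**Integration by parts.** Use the Mandelbrot–van Ness representation
$$B_t=c_H\int_{\mathbb R}\big[(t-r)_+^{H-1/2}-(-r)_+^{H-1/2}\big]\,dW_r .$$
Let $(\mathcal F_s)$ be the filtration of the increments of $W$, and write $\mathbb E_s=\mathbb E[\,\cdot\,|\mathcal F_s]$.

Let $\nu$ be an adapted $\mathbb R^d$-valued process vanishing outside $[s,1]$, whose $C^\beta(\mathbb R)$ norm has all moments. Write $\partial_\nu$ for the derivative of a functional of $B$ in the direction $\int_0^\cdot\nu_r\,dr$. Solutions of Young equations with $C_b^\infty$ coefficients are Fréchet differentiable in the driver and belong to the Malliavin space $\mathbb D^{1,2}$ [13, 18]. With $J_r=D\phi_{s,r}(y)$,
$$\partial_\nu\phi_{s,t}(y)=J_t\int_s^tJ_r^{-1}\sigma(\phi_{s,r}(y))\nu_r\,dr .\tag{A.6}$$

**Lemma A.2.** *There is an Itô integral $M(\nu)$, linear in $\nu$, such that*
$$\mathbb E_sM(\nu)^2=c\,\mathbb E_s\|\nu\|^2_{\dot W^{H-1/2,2}(\mathbb R)},\qquad\mathbb E_s[\partial_\nu\Phi]=\mathbb E_s[\Phi M(\nu)]$$
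*whenever $\Phi$ is a linear combination of values of such solutions.*

*Proof.* Let $\dot w$ be the left Marchaud derivative of $\nu$ of order $H-\frac12<\beta$. It is adapted, vanishes before $s$, and is given by the Fourier multiplier $(i\xi)^{H-1/2}$. Normalise it so that shifting $W$ by $\int\dot w$ shifts $B$ by $\int\nu$, and set $M(\nu)=\int_s^\infty\dot w\cdot dW$. The first identity follows from the Itô isometry and Plancherel's theorem. The second is the duality between the Malliavin derivative and the Itô integral, applied to $1_E\dot w$ for $E\in\mathcal F_s$. ∎

### A.2. Reduction to the residual

**Proposition A.3.** *Let $Z=X^x-\hat X^x$. Then*
$$\Gamma^{-1}\|R(x)\|_{\alpha,2}\le\|Z\|_{\alpha,2}\le\Gamma\|R(x)\|_{\alpha,2},$$
*and $\|Z\|_{C^{\alpha'}}\le\Gamma\|R(x)\|_{C^{\alpha'}}$ for $\alpha\le\alpha'\le\beta$.*

*Proof.* Define the matrices
$$\bar b=\frac{(\hat b(X)-\hat b(\hat X))Z^\top}{|Z|^2}1_{Z\ne0},\qquad\bar\sigma^m=\int_0^1D\hat\sigma^m(\hat X+vZ)\,dv,$$
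and put $G=\int\bar b\,dt+\sum_m\int\bar\sigma^mdB^m$. Then $Z=R+\int(dG)Z$.

Write $\Lambda=\Lambda_{[0,1]}$. On intervals of length $c\Lambda^{-1/\beta}$ with $c$ small, Young's estimate and (H2) bound the $\beta$-Hölder seminorms of $X$, $\hat X$ and then $G$ by $C\Lambda$. Let $d\Psi=(dG)\Psi$ with $\Psi_0=1$. After decreasing $c$, the norms of $\Psi$ and $\Psi^{-1}$ at most double on each such interval. So $G$, $\Psi$ and $\Psi^{-1}$ have $C^\beta[0,1]$ norms at most $\Gamma$. Variation of constants gives
$$R_t=Z_t-\int_0^t(dG_s)Z_s,\qquad Z_t=R_t-\Psi_t\int_0^t(d\Psi_s^{-1})R_s .$$
The Hölder bound now follows from Young's estimate.

Since $C^\beta$ functions are multipliers for $\|\cdot\|_{\alpha,2}$, it remains to show $\|\int_0^\cdot z\,dG\|_{\alpha,2}\lesssim[G]_\beta\|z\|_{\alpha,2}$ for arbitrary $z,G\in C^\beta$. Choose $1-\beta<\alpha_0<\min\{\alpha,1-\alpha\}$. The fractional integration estimate of [17] states that
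$$\Big|\int_s^tz\,dG\Big|\lesssim[G]_\beta\int_s^t\Big(\frac{|z_r|}{(r-s)^{\alpha_0}}+z^\sharp_r\Big)dr,\qquad z^\sharp_r=\int_0^r\frac{|z_r-z_v|}{(r-v)^{1+\alpha_0}}\,dv .$$
Cauchy–Schwarz gives $\|z^\sharp\|_{L^2}\lesssim\|z\|_{\alpha,2}$, because $\alpha_0<\alpha$. It also gives $|\int_0^tz\,dG|\lesssim[G]_\beta\|z\|_{\alpha,2}$, because $\alpha_0<\frac12$. By Minkowski's inequality, the $L^2(ds)$ norm of $\int_s^{s+h}z\,dG$ is at most $Ch^{1-\alpha_0}[G]_\beta\|z\|_{\alpha,2}$. As $1-\alpha_0>\alpha$, its square is integrable against $h^{-1-2\alpha}dh$. ∎

In Sections A.3 and A.4 we treat one component of (A.1). Thus $R$, $g$ and $u^m$ are scalar, and $a$ denotes the corresponding row of $A$. We also assume that the $u^m$ are *regular*: they lie in $C_b^\infty$, and $|u^m|_{k,p}<\infty$ for all $k$ and the relevant $p$. This assumption is removed in Section A.5. Put
$$\mathbf R=\Big(\int\|R(x)\|_{\alpha,2}^2\,\varrho(x)\,dx\Big)^{1/2},\qquad\epsilon_j=2^{-j/H}.$$

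### A.3. Upper bound

**Proposition A.4.** *For every $q<\infty$ we have $\|\mathbf R\|_{L^q}\lesssim\mathcal N_\alpha$. For $\varrho=1$ and the exponents of Corollary 2.2, there is $\alpha'\in(\alpha,\frac12)$ such that $\|\sup_x\|R(x)\|_{C^{\alpha'}}\|_{L^q}\lesssim\mathcal N_\alpha^{\theta,p}$.*

We begin with a single frequency. Expressions such as $f(X_t)$ are regarded as functions of the initial state.

**Lemma A.5.** *Let $f$ be regular, $2\le p\le q<\infty$, $k=\pm1$ and $h=t-s>0$. Then*
$$\big\||f_j(X_t)-f_j(X_s)|_{k,p}\big\|_{L^q}\lesssim2^{jk}\min\{1,2^jh^H\}\,|f_j|_{0,p},\tag{A.7}$$
$$\Big\|\Big|\int_s^tf_j(X_r)\,dY^m_r\Big|_{k,p}\Big\|_{L^q}\lesssim2^{jk}\min\{h^{\kappa_m},h^{1/2}\epsilon_j^{\kappa_m-1/2}\}\,|f_j|_{0,p}.\tag{A.8}$$

*Proof.* The two functions are $U_{0,s}(U_{s,t}-1)f_j$ and $U_{0,s}S^m_{s,t}f_j$. Lemma A.1 gives (A.7). For $h\le\epsilon_j$ and every integer $k$ it also gives
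$$|S^m_{s,t}f_j|_{k,p}\le\Gamma h^{\kappa_m}2^{jk}|f_j|_{0,p}.\tag{A.9}$$
It remains to prove (A.8) for $h>\epsilon_j$.

*Step 1: conditioning gains a derivative.* Let $r_0<r_1<r_2$, and put $\rho=r_1-r_0$ and $\Theta=U_{r_0,r_1}S^m_{r_1,r_2}f_j$. We claim that
$$\big\||\mathbb E_{r_0}\Theta|_{k,p}\big\|_{L^q}\lesssim\rho^{-H}\big\||\Theta|_{k-1,p}\big\|_{L^{2q}},\qquad k=\pm1.\tag{A.10}$$
Let $\chi$ be a rescaling of a fixed smooth function, equal to $0$ before $r_0$ and to $1$ after $r_1$. For a coordinate $i$, set
$$\nu_r(y)=\dot\chi_r\,\sigma^{-1}(\phi_{r_0,r}(y))\,\partial_i\phi_{r_0,r}(y).$$
By (A.6), $\partial_\nu\phi_{r_0,r}=\chi_r\partial_i\phi_{r_0,r}$. Since $\nu$ vanishes after $r_1$, we get $\partial_\nu\Theta(y)=\partial_i\Theta(y)$. Lemma A.2 then yields
$$\partial_i\mathbb E_{r_0}\Theta=\mathbb E_{r_0}[\Theta M],\qquad M(y)=M(\nu(y)).$$
By (A.4), $[\![\partial_y^\iota\nu(y)]\!]_{[r_0,r_1]}\le\Gamma/\rho$ for each $\iota$. By scaling, $\mathbb E_{r_0}|\partial^\iota M(y)|^2\le\rho^{-2H}\mathbb E_{r_0}\Gamma$ uniformly in $y$. For any random field $\Theta'$, conditional Hölder's inequality at each $y$ therefore gives
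$$|\mathbb E_{r_0}[\Theta'\partial^\iota M]|_{0,p}\le\rho^{-H}(\mathbb E_{r_0}\Gamma)^{1/2}(\mathbb E_{r_0}|\Theta'|_{0,p}^p)^{1/p}.$$
For $k=1$, use this with $\Theta'=\Theta$. For $k=-1$, use it with $\Theta'=(1-\Delta)^{-1}\Theta$ and the identity
$$M\Theta=(1-\Delta)(M\Theta')+2\operatorname{div}(\Theta'\nabla M)-\Theta'\Delta M .$$
In both cases (A.10) follows from $|F|_{k,p}\lesssim|F|_{k-1,p}+|\nabla F|_{k-1,p}$ and Hölder's inequality on $\Omega$.

*Step 2: summation.* Divide $[s,t]$ into $N=\lceil h/\epsilon_j\rceil$ equal blocks $[t_i,t_{i+1}]$, $0\le i<N$. Let $\xi_i$ be the integral over the $i$th block, and set $t_i=s$ for $i<0$. Write $\|\cdot\|$ for the norm on the left of (A.8), and put $c=\epsilon_j^{\kappa_m}2^{jk}|f_j|_{0,p}$.

The operator $U_{0,t_{i-n}}$ is $\mathcal F_{t_{i-n}}$-measurable. Hence Lemma A.1, (A.9) and (A.10), used with a higher moment, give
$$\|\xi_i\|\lesssim c,\qquad\|\mathbb E_{t_{i-n}}\xi_i\|\lesssim(n\epsilon_j)^{-H}2^{-j}c=n^{-H}c\quad(1\le n\le i).$$
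Decompose
$$\xi_i=(\xi_i-\mathbb E_{t_{i-1}}\xi_i)+\sum_{n=1,2,4,\dots;\ n<N}(\mathbb E_{t_{i-n}}\xi_i-\mathbb E_{t_{i-2n}}\xi_i)+\mathbb E_s\xi_i .$$
Martingale differences in a space isomorphic to $L^p$, $p\ge2$, satisfy $\|\sum d_i\|^2\lesssim\sum\|d_i\|^2$ [20]. The first terms are martingale differences along each parity class of $i$, so their sum is $O(c\sqrt N)$.

The terms of level $n$ vanish for $i\le n$ and otherwise have norm $O(cn^{-H})$. They are martingale differences along each residue class modulo $n$, so their sum is $O(c\sqrt N\,n^{1/2-H})$. This is summable over dyadic $n$ because $H>\frac12$. The last terms sum to $O(cN^{1-H})$. Thus $\|\sum_i\xi_i\|\lesssim c\sqrt N$, which is (A.8). ∎

*Proof of Proposition A.4.* We may take $q$ large. Let $\omega_j(h)$ denote the minimum in (A.7) or (A.8). Consider the process $f(X_t)-f(x)$ or $\int_0^tf(X)\,dY^m$, respectively. By (A.2) with $s=0$ and Minkowski's inequality, the analogue of $\|\mathbf R\|_{L^q}^2$ for this process is at most
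$$C\sum_j|f_j|_0^2\Big(\omega_j(1)^2+\int_0^1\omega_j(h)^2\frac{dh}{h^{1+2\alpha}}\Big).$$
For (A.7), the bracket is $O(2^{2j\alpha/H})$. For (A.8), it is $O(\epsilon_j^{2\kappa_m-1})$ if $\alpha<\frac12$ and $O(\epsilon_j^{2\kappa_m-2\alpha})$ if $\alpha>\frac12$. Together with (A.1), this settles the case $\alpha>\frac12$.

For $\alpha<\frac12$, put $F=-(1-\Delta)^{-1}\operatorname{div}a$ and $w=a-\nabla F$. Then $(1-\Delta)w_l=a_l-\sum_i\partial_i(\operatorname{curl}a)_{il}$, so
$$|F|_{\alpha/H}\lesssim|a|_{\alpha/H-1},\qquad|w|_{\gamma-1}\lesssim|a|_{\gamma-3}+|\operatorname{curl}a|_{\gamma-2}.$$
The chain rule gives
$$R_t=F(X_t)-F(x)+\int_0^t(g+w\cdot b)(X_s)\,ds+\sum_{m\ge1}\int_0^t(w\cdot\sigma^m)(X_s)\,dB^m_s .\tag{A.11}$$
Since $-\gamma<\gamma-1$, we obtain $\|\mathbf R\|_{L^q}\lesssim|F|_{\alpha/H}+|g|_{-\gamma}+|w|_{\gamma-1}\lesssim\mathcal N_\alpha$.

For the second assertion, note that $p>2d$. Bernstein's inequality gives $\|e\|_\infty\lesssim\sum_l2^{ld/p}|\Delta_le|_{0,p}$. By Lemma A.5, an increment of length $h$ of each term of (A.11) therefore has $L^q(\Omega;L^\infty)$ norm at most $C\sum_j2^{jd/p}\omega_j(h)|f_j|_{0,p}$.

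Choose $\alpha<\alpha'<\alpha''<\frac12$ with $(\alpha''-\alpha)/H<\theta-d/p$. We have $\omega_j(h)\le h^{\alpha''}2^{j\alpha''/H}$ in (A.7) and $\omega_j(h)\le h^{\alpha''}\epsilon_j^{\kappa_m-1/2}$ in (A.8). The bounds on $F$ and $w$ also hold with exponent $p$ and all orders raised by $\theta$. Summing the geometric series gives
$$\|R_t-R_s\|_{L^q(\Omega;L^\infty)}\lesssim|t-s|^{\alpha''}\mathcal N_\alpha^{\theta,p}.$$
Kolmogorov's criterion completes the proof. ∎

### A.4. Lower bound

For $\tau\le\frac14$, let $\mathcal R(\tau)$ be $\|\mathbf R\|_{L^2}$ with the time integrals restricted to $[0,4\tau]$. Put $h_j=\tau\epsilon_j$, so that $2^jh_j^H=\tau^H$. Constants in this section do not depend on $\tau$.

**Proposition A.6.** *There is $\tau_0>0$, independent of the errors, such that $\mathcal N_\alpha\lesssim\tau^{-3}\mathcal R(\tau)$ for all $\tau\le\tau_0$.*

The first lemma extracts what is visible in short increments of $R$.

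**Lemma A.7.** *For small $\tau$, we have $\sum_{m=0}^d|u^m|_{(\alpha-\kappa_m)/H}\lesssim\tau^{-3/2}\mathcal R(\tau)$.*

*Proof.* The variables $y^m=h^{-\kappa_m}(Y^m_{s+h}-Y^m_s)$, $0\le m\le d$, are orthonormal in $L^2(\Omega)$. Also $U_{s,0}(R_{s+h}-R_s)=\sum_nS^n_{s,s+h}u^n$. Therefore
$$h^{\kappa_m}u^m=\mathbb E[y^mU_{s,0}(R_{s+h}-R_s)]-\sum_{n,l}\mathbb E\big[y^m(S^n_{s,s+h}u^n_l-h^{\kappa_n}y^nu^n_l)\big].$$
Apply $\Delta_j$, and use (A.5) with $k=\pm3$. With $D(s,h)^2=\mathbb E|R_{s+h}-R_s|_0^2$, we get
$$h^{\kappa_m}|u^m_j|_0\lesssim D(s,h)+\sum_{n,l}2^{-3|j-l|}2^lh^{\kappa_n+H}|u^n_l|_0 .$$
Put $c^m_j=h_j^{\kappa_m-\alpha}|u^m_j|_0$, and let $h\in[h_{j+1},h_j]$. Then
$$2^lh^{\kappa_n+H-\alpha}|u_l^n|_0\asymp\tau^H2^{(l-j)(1+(\kappa_n-\alpha)/H)}c^n_l .$$
Since $0<\kappa_n-\alpha<H$, it follows that
$$c^m_j\lesssim h^{-\alpha}D(s,h)+\tau^H\sum_{n,l}2^{-|j-l|}c^n_l .$$
Square this, average over $s\in[0,\tau]$, integrate over $[h_{j+1},h_j]$ against $dh/h$, and sum over $j$ and $m$. The result is
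$$\|c\|_{\ell^2}\lesssim\tau^{-1/2}\mathcal R(\tau)+\tau^H\|c\|_{\ell^2}.$$
The last term is finite and can be absorbed for small $\tau$. Finally, $\|c\|_{\ell^2}\gtrsim\tau\sum_m|u^m|_{(\alpha-\kappa_m)/H}$. ∎

For $\alpha<\frac12$ we also need the fluctuations that accumulate over many time blocks. Define
$$\Xi^0=\nabla g+(\operatorname{curl}a)b,\qquad\Xi^m=(\operatorname{curl}a)\sigma^m\ \ (m\ge1),\qquad s_m=1+\frac{\kappa_m-1/2}{H}.$$
Thus $s_0=1+\gamma$, and $s_m=2-\gamma$ for $m\ge1$.

**Lemma A.8.** *For small $\tau$ and every $T\in[3\tau,1]$,*
$$\sum_{m=0}^d|\Xi^m|_{-s_m}\lesssim\tau^{-2}\big(\mathbb E|R_T|_0^2\big)^{1/2}.$$

*Proof.* Fix $m$ and write $\kappa=\kappa_m$. Let $\psi$ be a Schwartz vector field with compact Fourier support. Take $0\le\eta\in C_c^\infty(1,2)$ with integral one, and put $\eta_h=h^{-1}\eta(\cdot/h)$. Define the finite sum
$$\ell_t=\sum_j\ell^j_t,\qquad\ell^j_t=h_j^{2-2\kappa}\int_0^\tau\eta_{h_j}(t-s)\,P_{s,0}\psi_j\,dY^m_s .$$
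For each $x$, the process $\ell_t(x)$ is adapted, smooth in $t$, and supported in $(0,3\tau)$.

*Step 1: a variation with fixed endpoints.* Let $J_t=D\phi_{0,t}(x)$ and $\nu_t(x)=\sigma^{-1}(X^x_t)J_t\dot\ell_t(x)$. By (A.6), $\partial_\nu X_t^x=V_t:=J_t\ell_t(x)$, which vanishes at $0$ and $T$. Differentiate (A.1), and integrate the term $\int a(X)\cdot dV$ by parts. This gives
$$\partial_\nu R_T=\int_0^TV_t\cdot\big(\nabla g(X_t)\,dt+\operatorname{curl}a(X_t)\,dX_t\big)=\sum_n\int_0^T\Xi^n(X_t)\cdot V_t\,dY^n_t .$$
A change of variables shows that $\int\Xi^n(X_t^x)\cdot V_t\,dx=\langle\Xi^n,P_{0,t}\ell_t\rangle$. Apply Lemma A.2 and integrate over $x$. The interchanges are justified because, by Lemma A.1, the integrands are $\beta$-Hölder in $L^1(dx)$ with norms having all moments. We obtain
$$\sum_n\langle\Xi^n,v^n\rangle=\mathbb E\int R_T(x)M(\nu(x))\,dx,\qquad v^n:=\mathbb E\int_0^{3\tau}P_{0,t}\ell_t\,dY^n_t .\tag{A.12}$$

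*Step 2: the cost of the variation.* Let $I$ have length comparable to $h_j$, and let $r\in I$. By Lemma A.1 with weight $1/\varrho$,
$$[\![(P_{\cdot,r}-1)\psi_j]\!]^*_{I,k}\le\Gamma\tau^H2^{jk}|\psi_j|^*_0,\qquad[\![P_{\cdot,r}\psi_j]\!]^*_{I,k}\le\Gamma2^{jk}|\psi_j|_0^* .\tag{A.13}$$
Write $P_{s,0}=P_{r,0}P_{s,r}$ and use (A.3). This gives $|\partial_t^i\ell_t^j|_0^*\le\Gamma h_j^{1-\kappa-i}|\psi_j|_0^*$ for $i=0,2$.

Put $\vartheta=H+\frac12\in(0,2)$. Then $\sum_jh_j^{2\vartheta}(1+h_j^4\xi^4)^{-1}\lesssim(1+|\xi|)^{-2\vartheta}$. Cauchy–Schwarz for the Fourier transforms in time gives, for each $x$,
$$\|\ell(x)\|^2_{W^{\vartheta,2}(\mathbb R)}\lesssim\sum_jh_j^{-2\vartheta}\int_0^{3\tau}\big(|\ell^j_t(x)|^2+h_j^4|\partial_t^2\ell_t^j(x)|^2\big)dt .$$
The path $\sigma^{-1}(X)J$, extended by constants, has $C^\beta$ norm at most $\Gamma$. It is therefore a multiplier on $W^{H-1/2,2}(\mathbb R)$. Lemma A.2 now yields
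$$\mathbb E\int M(\nu(x))^2\frac{dx}{\varrho(x)}\lesssim\tau\sum_jh_j^{1-2H-2\kappa}(|\psi_j|_0^*)^2\lesssim\tau^{-2}(|\psi|^*_{s_m})^2 .\tag{A.14}$$

*Step 3: identification of $v^n$.* Since $P_{0,t}P_{s,0}=P_{s,t}$,
$$v^n=\sum_jh_j^{2-2\kappa}\,\mathbb E\int_0^{3\tau}\!\!\int_0^\tau\eta_{h_j}(t-s)P_{s,t}\psi_j\,dY^m_s\,dY^n_t .$$
The covariance density of each component of $B$ is $H(2H-1)|t-s|^{2H-2}$. Hence, for $h\le\tau$,
$$\mathbb E\int_0^{3\tau}\!\!\int_0^\tau\eta_h(t-s)\,dY^m_s\,dY^n_t=c_m\tau h^{2\kappa-2}1_{n=m},$$
where $c_0=1$ and $c_m=H(2H-1)\int\eta(r)r^{2H-2}dr>0$ for $m\ge1$. Thus $v^n=c_m\tau1_{n=m}\psi+\sum_je^n_j$, with
$$e^n_j=h_j^{2-2\kappa}\,\mathbb E\int_0^{3\tau}z^j_t\,dY_t^n,\qquad z_t^j=\int_0^\tau\eta_{h_j}(t-s)(P_{s,t}-1)\psi_j\,dY^m_s .$$

Fix $j$ and write $h=h_j$. Divide $[0,3\tau]$ into $O(\tau/h)$ intervals $I'$ of length between $h/2$ and $h$. For $t\in I'$, only times $s$ in $I=(I'+[-2h,0])\cap[0,1]$ contribute to $z_t^j$. With $r\in I'$ fixed,
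$$z_t^j=(P_{r,t}-1)\int_0^\tau\eta_h(t-s)P_{s,r}\psi_j\,dY_s^m+\int_0^\tau\eta_h(t-s)(P_{s,r}-1)\psi_j\,dY^m_s .$$
Both integrals are smooth in $t$, and a derivative in $t$ costs a factor $h^{-1}$. By (A.3) and (A.13), the first integral has $[\![\cdot]\!]^*_{I',k+1}$ norm at most $\Gamma h^{\kappa-1}2^{j(k+1)}|\psi_j|_0^*$. By Lemma A.1, applying $P_{r,t}-1$ uses one spatial derivative and gains a factor $h^H=2^{-j}\tau^H$. The second integral is estimated directly by (A.3) and (A.13). Together,
$$[\![z^j]\!]^*_{I',k}\le\Gamma h^{\kappa-1}\tau^H2^{jk}|\psi_j|^*_0 .$$
Apply (A.3) on each $I'$ and sum over the intervals:
$$|e^n_j|_k^*\lesssim\tau^{1+H}h_j^{\kappa_n-\kappa}2^{jk}|\psi_j|^*_0,\qquad k=0,2 .$$
We have $0<s_n<2$, $s_n+(\kappa-\kappa_n)/H=s_m$ and $1+H+\kappa_n-\kappa\ge2H$. So (A.2) gives
$$|v^n-c_m\tau1_{n=m}\psi|^*_{s_n}\lesssim\tau^{2H}|\psi|^*_{s_m}.\tag{A.15}$$

*Step 4: absorption.* By (A.12), (A.14) and (A.15),
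$$\tau|\langle\Xi^m,\psi\rangle|\lesssim\Big(\tau^{-1}(\mathbb E|R_T|_0^2)^{1/2}+\tau^{2H}\sum_n|\Xi^n|_{-s_n}\Big)|\psi|^*_{s_m}.$$
The test fields are dense in the dual space. Take the supremum over $\psi$, sum over $m$, and divide by $\tau$. Since $2H>1$, the last sum is absorbed for small $\tau$. ∎

*Proof of Proposition A.6.* For $\alpha>\frac12$ the claim follows from Lemma A.7. Let $\alpha<\frac12$. All orders in Lemma A.7 exceed $-1$, so that lemma gives
$$|a|_{\alpha/H-1}+|g|_{-1}\lesssim\tau^{-3/2}\mathcal R(\tau).$$
Choose $T\in[3\tau,4\tau]$ with $\mathbb E|R_T|_0^2\le\tau^{-1}\mathcal R(\tau)^2$. Since $\sigma$ is invertible and $-1-\gamma<\gamma-2$, Lemma A.8 gives
$$|\operatorname{curl}a|_{\gamma-2}+|\nabla g|_{-1-\gamma}\lesssim\sum_m|\Xi^m|_{-s_m}\lesssim\tau^{-5/2}\mathcal R(\tau).$$
We conclude with $|g|_{-\gamma}\lesssim|\nabla g|_{-1-\gamma}+|g|_{-1}$. ∎

### A.5. Completion of the proofs

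*Removing regularity.* Let $u=(u^m)$ be bounded, Lipschitz and in $L^p(\varrho\,dx)$. Its Littlewood–Paley partial sums $u^{(N)}$ are regular. They converge to $u$ in $L^p(\varrho\,dx)$ and in every Hölder space of order below one. By Young's estimate, their residuals converge pathwise in $C^\beta$, uniformly in $x$.

Moreover, $\mathcal N_\alpha$ and $\mathcal N_\alpha^{\theta,p}$ are seminorms in $u$, dominated by $|u|_0$ and $|u|_{0,p}$ respectively. Fatou's lemma therefore extends Proposition A.4 to $u$. Applying this extension to $u-u^{(N)}$ shows that $\mathcal R(\tau)$ converges, so Proposition A.6 extends as well.

*Proof of Theorem 2.1.* Define $\mathbf R_\mu$ as $\mathbf R$, with $\mu$ in place of $\varrho\,dx$. In both cases of (H3) we have $\mathbf R_\mu\lesssim\mathbf R$. Propositions A.3 and A.4 and Hölder's inequality give $\mathcal L_{\alpha,q}\lesssim\mathcal N_\alpha$.

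Under (H3.a), Proposition A.6 gives $\|\mathbf R_\mu\|_{L^2}\gtrsim\mathcal N_\alpha$. Under (H3.b), choose $\rho>0$ so that the density of $\mu$ is bounded below on the $\rho$-neighbourhood of $\mathcal K$. For $x$ outside this neighbourhood, $R(x)$ vanishes on $[0,4\tau]$ unless $\sup_{t\le4\tau}\|\phi_{0,t}-\mathrm{id}\|_\infty\ge\rho$. By (A.4) and Markov's inequality, this event has probability $O(\tau^{16})$. Hence
$$\mathcal N_\alpha\lesssim\tau^{-3}\mathcal R(\tau)\lesssim\tau^{-3}\big(\|\mathbf R_\mu\|_{L^2}+\tau^4\|\mathbf R\|_{L^4}\big)\lesssim\tau^{-3}\|\mathbf R_\mu\|_{L^2}+\tau\mathcal N_\alpha .$$
Fixing $\tau$ small gives $\|\mathbf R_\mu\|_{L^2}\gtrsim\mathcal N_\alpha$ again.

Since also $\|\mathbf R_\mu\|_{L^4}\lesssim\mathcal N_\alpha$, the Paley–Zygmund inequality gives $\mathbb P(\mathbf R_\mu\ge c\mathcal N_\alpha)\ge c$ for some $c>0$. Choose $K$ so that the variable $\Gamma$ of Proposition A.3 satisfies $\mathbb P(\Gamma>K)\le c/2$. Then $\mathcal L_{\alpha,q}\ge(c/2)^{1/q}cK^{-1}\mathcal N_\alpha$. ∎

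*Proof of Corollary 2.2.* Both upper bounds follow from Propositions A.3 and A.4, because $\|f\|_{\alpha,\infty}\lesssim\|f\|_{C^{\alpha'}}$.

For the lower bounds, we first check that $\|f\|_{\alpha,2}\lesssim\|f\|_{\alpha,\infty}$ for continuous $f$. If $h=t-s\le s$, average $|f_t-f_s|\le|f_t-f_r|+|f_s-f_r|$ over $r\in[s-h,s]$. This gives $|f_t-f_s|\lesssim h^\alpha\|f\|_{\alpha,\infty}$. Chaining through $t/2,t/4,\dots$ extends the bound to all $s<t$. Using it on one factor of $|f_t-f_s|^2$ proves the claim.

The first lower bound now follows from Theorem 2.1. For the second, write $Z^x=X^x-\hat X^x$. Theorem 2.1 with $q=1$ and Cauchy–Schwarz give
$$\mathcal N_\alpha^2\lesssim\mathbb E\sup_x\|Z^x\|_{\alpha,\infty}\cdot\mathbb E\int\|Z^x\|_{\alpha,\infty}\,\mu(dx)\lesssim\mathcal N_\alpha^{\theta,p}\,\mathbb E\int\|Z^x\|_{\alpha,\infty}\,\mu(dx).\qquad∎$$
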